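# How Far Does Pretrained Empirical Bayes Generalize in Length?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers pretrained for Poisson empirical Bayes on sequences of one length $n$ keep improving on longer sequences, until classical estimators overtake them. We determine how long this improvement lasts for the ideal pretrained model: the Bayes rule of the pretraining distribution, extended to other lengths by a fractional posterior. Let $K=\log n/\log\log n$. With Dirichlet process pretraining, the worst-case regret at every test length $N\ge n$ is of order
$$K^2/N+K/n .$$
The worst case is over bounded priors that have mean bounded away from zero and satisfy a mild condition at the top of their support. No pretraining distribution does better. Thus the Dirichlet process attains the exact minimax rate at the training length, it keeps doing so up to length $nK$, and no choice of synthetic data extends this horizon.

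## 1 Introduction

Teh, Jabbour and Polyanskiy [TJP25] pretrained small transformers on synthetic Poisson data and found that they often beat the best classical empirical Bayes (EB) estimators. Their models saw only sequences of length 512, yet the regret kept falling up to length 2048, even on priors of unseen type. On one family of test priors the nonparametric maximum likelihood estimator (NPMLE) had caught up by then, and it was clearly ahead at length 4096. We ask why the gain occurs, where it stops, and whether better pretraining data could make it last.

*Poisson-EB task.* Draw $\theta_1,\dots,\theta_N$ i.i.d. from an unknown prior $\pi$ on $[0,h]$ and observe independent $X_i\sim\mathrm{Poi}(\theta_i)$. Let $f_\pi$ be the law of $X_i$. The oracle estimate is $\theta_\pi(x)=(x+1)f_\pi(x+1)/f_\pi(x)$, and
$$\mathsf{Regret}_N(\hat\theta;\pi)=\frac1N\mathbb E\|\hat\theta-\theta\|^2-\mathsf{mmse}(\pi)=\frac1N\,\mathbb E\sum_{i}\big(\hat\theta_i-\theta_\pi(X_i)\big)^2 .$$
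The minimax regret is of order $K_N^2/N$, where $K_N=\log N/\log\log N$ [PW21]. We write $K=K_n$.

*The ideal pretrained model.* Pretraining draws a prior $G$ from a prior-on-priors $\Pi$, and then a sequence of length $n$ from $G$. Let $\hat f$ be the empirical distribution of the input. The minimizer of the population loss outputs, at a token $x$,
$$\Gamma_{\Pi,n}(x,\hat f)=\frac{\int\theta_G(x)\prod_{x'} f_G(x')^{n\hat f(x')}\,\Pi(dG)}{\int\prod_{x'} f_G(x')^{n\hat f(x')}\,\Pi(dG)}.\tag{1}$$
A transformer without positional encoding sees its context only through $\hat f$. Cannella, Teh, Han and Polyanskiy [CTHP26] therefore model its output at length $N$ by the same map, which raises the likelihood to the power $n/N$. They report that trained transformers follow this fractional posterior closely. We adopt their model, and our results on pretraining concern (1).

For a suitable $\Pi$, [CTHP26] bound the regret at $N=n$ by $O(K^2\log n/n)$, a factor $\log n$ above minimax. Their bound for $N\ge n$ never falls below that order, so it does not account for the observed improvement. Our contributions are as follows.

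1. For the Dirichlet process, one of the two data generators in [TJP25], we prove the regret bound $O(K^2/N+K/n)$. It is the exact minimax rate at $N=n$, and it then falls by the unbounded factor $K$.
2. We prove a matching lower bound for every $\Pi$. Beyond length $nK$, every model of the form (1) has larger worst-case regret than the NPMLE over $[0,h]$, by an unbounded factor.

## 2 Related work

**Empirical Bayes.** Robbins' estimator [Rob56] and the NPMLE over $[0,h]$ attain the minimax rate at every length [PW21, JPW22]. Asymptotic optimality of hierarchical Bayes rules goes back to [Dat91]. Regret rates were proved in [CTHP26] and, for the Gaussian model with Dirichlet process priors, in [IK26]. Both use posterior contraction through prior mass bounds, as in [GvdV01], and both lose logarithmic factors. Such arguments control a typical posterior draw. Length generalization requires showing that the posterior mean is much more accurate than a typical draw.

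**Length generalization.** The closest work is [CTHP26], to which the fractional posterior model is due. The paper [KLC26] explains generalization across context sizes through the stability of iterative solvers. We know of no earlier lower bound on the horizon of (1).

**Canonical moments.** We use the classical theory in [DS97] and the Jacobi matrix model of Killip and Nenciu [KN04]. Nakano, Trinh and Trinh [NTT26] showed that its high-temperature limit is a Dirichlet process with a special base measure. Lemma A.1 adapts that link to the uniform base measure.

## 3 Preliminaries

### 3.1 Training and test priors

Let $\mathsf{DP}$ be the Dirichlet process with fixed concentration $\alpha>0$ and base distribution $\mathrm{Unif}[0,h]$. A general $\Pi$ is any law on priors on $[0,h]$, other than the point mass at $\delta_0$.

For $\gamma\in(0,1)$, let $\mathcal P_\gamma$ be the priors on $[0,h]$ with mean at least $\gamma h$. Let $\mathcal P_\gamma^{\rm edge}\subset\mathcal P_\gamma$ consist of those whose largest support point $b$ satisfies
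$$\pi([b-sh,b])\ge e^{-1/(\gamma s)}\qquad(0<s\le1).$$
Every finitely supported prior other than $\delta_0$ lies in some $\mathcal P_\gamma^{\rm edge}$. So does every prior whose density vanishes at most polynomially at $b$.

### 3.2 Conventions

In the proofs we write $\theta=hu$ and treat priors as measures in $u\in[0,1]$, so that $f_G(x)=\frac{h^x}{x!}\int u^xe^{-hu}dG$. We write $G(\varphi)=\int\varphi\,dG$. Constants $c,C$ depend only on $h,\alpha,\gamma$, and $n$ is large.

The function $\theta_G$ is nondecreasing and at most $h$. If $\theta_G(0)\ge c$, which holds when the mean of $G$ is bounded below, then
$$c\le\theta_G(x)\le h,\qquad c^{x+1}/x!\le f_G(x)\le h^x/x!.\tag{2}$$

## 4 Understanding length generalization

### 4.1 The regret curve

**Theorem 4.1.** Fix $h,\alpha,\gamma$. There are $C,n_0$ such that for all $N\ge n\ge n_0$,
$$\sup_{\pi\in\mathcal P_\gamma^{\rm edge}}\mathsf{Regret}_N(\Gamma_{\mathsf{DP},n};\pi)\le C\Big(\frac{K^2}{N}+\frac Kn\Big),$$
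$$\sup_{\pi\in\mathcal P_\gamma}\mathsf{Regret}_N(\Gamma_{\mathsf{DP},n};\pi)\le C\Big(\frac{K^2}{N}+\frac{K^2}{n\log K}\Big).$$

The converse needs no support or smoothness condition on $\Pi$, which may depend on both $n$ and $N$.

**Theorem 4.2.** Let $\gamma$ be at most a small absolute constant. There are $c,n_0$, depending only on $h$, such that for all $N\ge n\ge n_0$:

(a) every estimator has regret at least $cK_N^2/N$ at some $\pi\in\mathcal P_\gamma^{\rm edge}$;

(b) for every $\Pi$, the model $\Gamma_{\Pi,n}$ has regret at least $cK/n$ at some $\pi\in\mathcal P_\gamma^{\rm edge}$.

Combining the two theorems gives the whole curve.

**Corollary 4.3.** For such $\gamma$, uniformly in $N\ge n\ge n_0$,
$$\inf_\Pi\sup_{\pi\in\mathcal P_\gamma^{\rm edge}}\mathsf{Regret}_N(\Gamma_{\Pi,n};\pi)\;\asymp\;\sup_{\pi\in\mathcal P_\gamma^{\rm edge}}\mathsf{Regret}_N(\Gamma_{\mathsf{DP},n};\pi)\;\asymp\;\frac{K^2}{N}+\frac Kn .$$
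This is the minimax rate if and only if $N=O(nK)$. Without the edge condition, $\Gamma_{\mathsf{DP},n}$ still attains the minimax rate on $\mathcal P_\gamma$ for $n\le N=O(n\log\log n)$.

### 4.2 Why does the model generalize?

We sketch the mechanism here and give full proofs in the appendices.

A sample of size $n$ resolves at most about $K$ moments of the prior. An error of one standard deviation in one of these directions costs at most about $K/n$ in regret. At length $N$ the sampling variance in each direction shrinks by the factor $n/N$, which gives the term $K^2/N$.

The bias of (1) does not shrink with $N$. In canonical moments, however, the Dirichlet process is nearly a product measure, and it is flat in the well-resolved directions. The unresolved directions barely affect $f_G$. Only a short window between the two ranges is biased, at a total cost of $K/n$.

For the converse we take two priors that differ in a barely resolved direction. If (1) tracks both, its exponential form forces the two posteriors to be close in total variation. A bounded functional separates them, which is a contradiction.

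## 5 Conclusion, limitation and future work

For the ideal pretrained model, the best possible length-generalization horizon is $n\log n/\log\log n$, and the Dirichlet process attains it.

**Limitation.** Training at length $n$ determines a network only on histograms with denominator $n$. That it follows (1) elsewhere is a modelling assumption, supported by the experiments in [CTHP26], and we do not analyze optimization. Theorem 4.1 treats the Dirichlet process with fixed $h$, not its mixture with the neural generator of [TJP25]. Unlike the bounds of [CTHP26], it is not uniform over priors whose mean tends to zero. Removing that restriction, and the edge condition in the sharp bound, remains open.

## Appendix A: Technical proofs for the upper bound

### A.1 Canonical moments

We recall some facts from [DS97]. Let $G$ have infinite support in $[0,1]$ and moments $m_j$.

- Let $L_j$ and $U_j$ be the minima of $G(P)$ over polynomials $P\ge0$ on $[0,1]$ with leading term $u^j$ and $-u^j$, respectively. They are the distances from $m_j$ to the two ends of its range, given the earlier moments.
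- Put $R_j=L_j+U_j$, $p_j=L_j/R_j$ and $q_j=1-p_j$. The canonical moments $(p_j)\in(0,1)^{\mathbb N}$ parametrize such $G$, and $(m_1,\dots,m_j)\leftrightarrow(p_1,\dots,p_j)$ is smooth. Moreover $R_1=1$ and $R_{j+1}=R_jp_jq_j$.
- With $\lambda_j=q_{j-1}p_j$ and $q_0=1$, we have $L_j=\lambda_1\cdots\lambda_j$. The moment $m_j$ is a sum of at most $4^j$ products of $j$ of the $\lambda$'s.
- Let $\nu$ be the symmetric law of $\pm\sqrt u$. Its monic orthogonal polynomials satisfy $Q_{j+1}=yQ_j-\lambda_jQ_{j-1}$ and $\nu(Q_j^2)=L_j$. The minimizer for $L_j$ is $P_j(y^2)=Q_j(y)^2$, and its roots lie in $[0,1]$.

By induction, the recurrence gives $|y|-1\le|Q_{j+1}/Q_j|\le|y|+1$ for $|y|\ge2$. Hence
$$|\zeta|/4\le|P_{j+1}(\zeta)/P_j(\zeta)|\le4|\zeta|\qquad(|\zeta|\ge4).\tag{3}$$

**Lemma A.1.** Let $\beta_j=\mathrm{Beta}(\alpha+1,\alpha+1)$ for odd $j$ and $\beta_j=\mathrm{Beta}(\alpha,\alpha+2)$ for even $j$. Given open intervals $I_1,\dots,I_k\subset(0,1)$, put $\Theta=C\sum_j|I_j|^{1/4}$. There is a finite measure $\varsigma$ on the sequences $(p_j)_{j>k}$ with the following property. On $\{p_j\in I_j,\ j\le k\}$, the law of $(p_j)$ under $\mathsf{DP}$ lies between $e^{-\Theta}$ and $e^{\Theta}$ times $\beta_1\otimes\cdots\otimes\beta_k\otimes\varsigma$.

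*Proof.* Let $\Phi(u)=\int_0^1\log|u-v|\,dv$. Let $G_M$ have $M$ atoms with $\mathrm{Dir}(\alpha/M,\dots,\alpha/M)$ weights. Independently of the weights, give the locations a density proportional to
$$W=\prod_{i<l}|u_i-u_l|^{2\alpha/M}\exp\Big(-2\alpha\sum_i\Phi(u_i)+\alpha M\int_0^1\Phi\Big).$$

We first show that $G_M\Rightarrow\mathsf{DP}$. For i.i.d. uniform locations, $\mathbb E\log W=-\alpha\int\Phi>0$, so $\mathbb EW\ge1$. The kernel $\frac12\log(s^2+M^{-2})$ is conditionally negative definite, and it exceeds $\log|s|$ by a function of integral $O(1/M)$. Applying it to $\sum_i\delta_{u_i}-M\,\mathrm{Unif}$ gives $\log W\le\alpha\log M+C$.

Exponentially unlikely events therefore remain negligible after weighting by $W$. So the empirical law of the locations tends to $\mathrm{Unif}[0,1]$. Given the locations, $G_M$ is a Dirichlet process with that empirical law as base, and the convergence follows.

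Now omit the factor involving $\Phi$. By [KN04], $p_1,\dots,p_{2M-1}$ are then independent, with
$$p_{2i-1}\sim\mathrm{Beta}(\alpha_i+1,\alpha_i+1),\qquad p_{2i}\sim\mathrm{Beta}(\alpha_i,\alpha_{i+1}+2),\qquad\alpha_i=\alpha(1-i/M).$$
The omitted factor is proportional to $\exp(-2\alpha\operatorname{tr}\Phi(J))$. Here $J$ is the tridiagonal matrix with eigenvalues $u_i$, diagonal entries $\lambda_{2i-2}+\lambda_{2i-1}$ (with $\lambda_0=0$), and off-diagonal entries $\sqrt{\lambda_{2i-1}\lambda_{2i}}$.

Moving $p_j$ within $I_j$ changes $O(1)$ entries of $J$, each by $O(|I_j|^{1/2})$. The eigenvalue counting function changes by $O(1)$ in $L^\infty$ by interlacing, and by $O(|I_j|^{1/2})$ in $L^1$ by Lidskii's inequality. Since $\Phi'\in L^2$, the trace changes by $O(|I_j|^{1/4})$.

Freezing $p_1,\dots,p_k$ inside the trace gives the stated comparison for $G_M$, with the Beta laws above and with measures $\varsigma_M$ of bounded mass. Take a subsequential weak limit. This is valid because canonical moments are continuous at measures of infinite support. ∎

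Fix a reference measure $G^0$ of infinite support. Mark its quantities by a superscript $0$, and let $P_j$ denote its polynomials. For another $G$ put
$$\Delta=G-G^0,\qquad a_j=\Delta(P_j),\qquad S_j=\sum_{i=1}^j2^{j-i}|a_i|.$$
Given $p_1,\dots,p_{j-1}$, the coordinate $a_j$ is affine in $p_j$ with slope $R_j$.

**Lemma A.2.** For all $j\ge1$,
$$|R_j-R_j^0|\le S_{j-1},\qquad|a_j-R_j^0(p_j-p_j^0)|\le3S_{j-1}.$$
Consequently $|a_j|\le5^{j-k}(S_k+R^0_{k+1})$ whenever $j>k$.

*Proof.* Let $b_j$ be the integral against $\Delta$ of the minimizer for $U_j^0$. By the variational definitions, $L_j-L_j^0\le a_j$ and $U_j-U_j^0\le b_j$. Also $a_j$ and $b_j$ are the differentials of $L_j$ and $U_j$ at $G^0$.

The function $R_{j+1}=L_jU_j/(L_j+U_j)$ has partial derivatives $q_j^2$ and $p_j^2$, so it is 1-Lipschitz in the maximum norm. Thus $|a_{j+1}+b_{j+1}|\le\max(|a_j|,|b_j|)$, while $a_1+b_1=0$. With $\Sigma_j=\sum_{i\le j}|a_i|$, induction gives $|a_j+b_j|\le\Sigma_{j-1}$ and $|b_j|\le\Sigma_j$.

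Let $\delta_j=|R_j-R_j^0|$. The increments of $L_j$ and $U_j$ sum to $R_j-R_j^0$. So each is at most $\delta_j+\Sigma_j$ in absolute value, and
$$a_j-\Sigma_{j-1}-\delta_j\le L_j-L_j^0\le a_j.$$
Hence $\delta_{j+1}\le\delta_j+\Sigma_j$, which gives $\delta_j\le S_{j-1}$. The second bound follows from $L_j-L_j^0=R_j^0(p_j-p_j^0)+p_j(R_j-R_j^0)$. It implies $S_j\le5S_{j-1}+R_j^0$, and iterating proves the last claim. ∎

**Lemma A.3.** There are functions $D_j$, $j\ge1$, analytic on $|\zeta|\ge4$ and depending only on $G^0$, such that
$$|D_j(\zeta)|\le\frac{C}{|\zeta P_j(\zeta)|},\qquad\frac1{2\pi i}\oint P_lD_j\,d\zeta=\mathbf 1_{l=j}\quad(l\ge0),$$
$$\hat\Delta(\zeta):=\int\frac{d\Delta}{\zeta-u}=\sum_ja_jD_j(\zeta).$$

*Proof.* Let $\mathcal J$ be the Jacobi operator of $\nu$, whose off-diagonal entries are $\sqrt{\lambda_j}$. The Stieltjes transform of $G^0$ at $y^2$ is $(y-\mathcal J)^{-1}_{00}/y$. Let $D_j$ be its derivative in $L_j$ with the other $L_l$ fixed. The differential of $L_l$ is integration against $P_l$, which gives the biorthogonality.

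By orthogonality, $(y-\mathcal J)^{-1}_{0j}=\sqrt{L_j}\,s_j(y)/Q_j(y)$, where $s_j$ is the Stieltjes transform of the probability measure $Q_j^2\nu/L_j$. Since $L_j\partial_{L_j}=\lambda_j\partial_{\lambda_j}-\lambda_{j+1}\partial_{\lambda_{j+1}}$, the resolvent identity gives
$$yD_j(y^2)=\frac{s_{j-1}s_j}{Q_{j-1}Q_j}-\lambda_{j+1}\frac{s_js_{j+1}}{Q_jQ_{j+1}} .$$
The bound follows from $|s_j|\le2/|y|$ and the bounds on $|Q_{j+1}/Q_j|$.

The series converges because $|a_j|\le1$ and $|P_j(\zeta)|\ge3^j$. Its sum and $\hat\Delta$ both vanish at infinity and pair equally with every $P_l$, so they coincide. ∎

### A.2 The geometry of the Poisson model

Fix $\pi\in\mathcal P_\gamma$, and write $f_0=f_\pi$ and $\theta_0=\theta_\pi$. For $F=\sum F_xu^x$ define
$$\omega_x=\frac{x!^2f_0(x)}{h^{2x}},\qquad\|F\|_\omega^2=\sum_x\omega_xF_x^2,\qquad\phi_F(x)=\frac{x!F_x}{h^x}.$$
Then $\sum\phi_Ff_G=G(e^{-hu}F)$ and $\sum\phi_F^2f_0=\|F\|_\omega^2$.

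Below, $k$ is at least a large constant $k_0$, which lets us absorb constants into powers of $k$. Put $r^2=\omega_{k+1}/\omega_k$. By (2), $r\asymp\sqrt k$.

**Lemma A.4.** Let $P$ be monic of degree $k$, with roots in $[0,1]$ that sum to $\tau r^2$. Then $0\le\tau\le C$, and the following hold.

(a) For $|\zeta|=\rho\ge4$,
$$\log|e^{\tau\zeta}P(\zeta)|=k\log\rho+O\big(|\rho-r^2/\rho|+k/\rho^2\big).$$

(b) For a small constant $c_*$, every entire $F$ with $|F|\le|e^{\tau\zeta}P|$ on $|\zeta|\ge c_*r$ satisfies $\|F\|_\omega\le\Lambda\sqrt{\omega_k}$. Here $1\le\Lambda\le e^{C\sqrt k}$ always, and $\Lambda\le C$ if $\pi\in\mathcal P_\gamma^{\rm edge}$.

(c) If $|\zeta PD|\le1$ on $|\zeta|=r$, then $\big|\oint_{|\zeta|=r}e^{-\tau\zeta}FD\,d\zeta\big|\le C\|F\|_\omega/\sqrt{\omega_k}$ for every $F$.

*Proof.* (a) Expand $\log(1-v/\zeta)$ at each root $v$. Together with $\tau\zeta$, the first-order terms have real part $\tau(\rho-r^2/\rho)\cos(\arg\zeta)$.

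(b) For a standard complex Gaussian $Z$,
$$\|F\|_\omega^2=\int\mathbb E\big|F(\sqrt{u/h}\,Z)\big|^2e^{-hu}\,\pi(du).$$
By (2), we can choose $c_*$ with $(2c_*r)^k\le\sqrt{\omega_k}$. By (a) and the maximum principle, the disc $|\zeta|\le c_*r$ contributes at most $C\omega_k$.

The rest contributes at most $C\omega_k\mathbb Ee^{C|\rho-r|}$, where $\rho^2=uY/h$. Here $Y\sim\mathrm{Gamma}(k+1)$, and $u$ independently has its posterior law given $X=k$. We have $r^2=(k+1)\mathbb Eu/h$, and $\sqrt Y-\sqrt{k+1}$ is uniformly sub-Gaussian. So this expectation is at most $C\,\mathbb Ee^{C\sqrt k|u-\mathbb Eu|}\le e^{C\sqrt k}$.

The edge condition at scale $k^{-1/2}$ gives
$$\mathbb P(u\le b-s)\le e^{h+\sqrt k/\gamma}\Big(\frac{b-s}{b-k^{-1/2}}\Big)^k\le e^{C\sqrt k-ks},$$
and then the expectation is bounded.

(c) The sequence $\omega_x$ is log-convex, so $\omega_x\ge\omega_kr^{2(x-k)}$. The mean of $|F|^2$ on the circle is therefore at most $r^{2k}\|F\|_\omega^2/\omega_k$. Apply (a) with $\rho=r$ and Cauchy–Schwarz. ∎

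### A.3 Coordinates at the resolution limit

We may assume that $\pi$ has infinite support. Indeed, mixing in a vanishing amount of $\mathrm{Unif}[0,b]$ at worst halves $\gamma$, and the regret is continuous under this perturbation.

Let $k$ be the least integer $k\ge k_0$ such that
$$R_{k+1}(\pi)\le\eta:=\sqrt{\omega_k/n}.$$
By (2), $k\le2K$.

Let $g(u)=e^{(\tau-h)u}$ and $\tilde G=gG/G(g)$. *From now on we apply Section A.1 to $\tilde G$, with reference measure $\tilde\pi$.* The sum of the roots of $P_k$ is continuous in $\tau$ and lies in $[0,k]$. By the intermediate value theorem, we can choose $\tau\in[0,k/r^2]$ so that this sum equals $\tau r^2$.

The variational definitions give $R_j^0\asymp R_j(\pi)$. Therefore
$$R^0_{k+1}\le C\eta,\qquad\text{and}\qquad R_k^0\ge c\eta/r\ \text{ if }k>k_0.\tag{4}$$

Define
$$\varepsilon_G(x)=\frac{f_G(x)}{f_0(x)}-1,\qquad z(x)=\frac{\pi(g)}{G(g)}\sqrt{nf_0(x)}\,\varepsilon_G(x).$$
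The vector $z\in\ell^2$ is orthogonal to $\sqrt{f_0}$. Since $G(g)=\sum_x(\tau/h)^xf_G(x)$, Cauchy–Schwarz gives
$$|\pi(g)/G(g)-1|\le C\|z\|/\sqrt n.\tag{5}$$
Finally, put $B=\log^3n$ and $x_1=k+\lceil C'(k^{3/4}+\log B)\rceil$, with $C'$ a large constant.

**Lemma A.5.** After enlarging $\Lambda$ by a constant factor, the following hold.

(a) There are vectors $e_j,d_j\in\ell^2$, not depending on $G$, with $a_j=\langle e_j,z\rangle$, $z=\sum_ja_jd_j$ and $\langle e_l,d_j\rangle=\mathbf 1_{l=j}$. They satisfy
$$\|e_j\|\le\Lambda\eta(C/r)^{k-j}\quad(j\le k),\qquad\|d_j\|\le C4^{|j-k|}r^{k-j}/\eta\quad(j\ge1).$$

(b) For $x\ge k$, we have $|z(x)|\le(1+\|z\|)\,e^{Ck^{3/4}}(Ck^{-1/4})^{x-k}$.

(c) For $x\le x_1+1$, we have $nf_0(x)\ge e^{cK}$.

*Proof.* (a) Whenever $\sum\phi_Ff_0=0$,
$$\langle\sqrt{f_0}\,\phi_F,z\rangle=\sqrt n\,\pi(g)\int e^{-\tau u}F\,d\Delta.\tag{6}$$
Take $F=e^{\tau u}(P_j-L_j^0)$ and $e_j=\sqrt{f_0}\,\phi_F/(\sqrt n\,\pi(g))$. Its norm is bounded by (3) and Lemma A.4(b).

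Define $d_j\perp\sqrt{f_0}$ by (6), with the integral replaced by $\frac1{2\pi i}\oint e^{-\tau\zeta}FD_j\,d\zeta$. Lemma A.3 gives the identities. With (3) and Lemma A.4(c), it also gives the bound on $\|d_j\|$.

(b) Directly from the definitions,
$$z(x)=\pi(g)\sqrt{n/\omega_x}\int u^xe^{-\tau u}d\Delta-\sqrt{nf_0(x)}\,\Big(\frac{\pi(g)}{G(g)}-1\Big).$$
The second term is controlled by (2) and (5).

For the first, part (a) bounds $a_j$ for $j\le k$. Lemma A.2 and (4) then give $|a_j|\le C5^{j-k}\Lambda\eta(1+\|z\|)$ for $j>k$. By Lemma A.3 and (3),
$$|\zeta P_k\hat\Delta|\le C\Lambda\eta(1+\|z\|)\quad\text{on }|\zeta|=k^{1/4}.$$
Integrate $\zeta^xe^{-\tau\zeta}\hat\Delta$ over this circle, using Lemma A.4(a) and $\sqrt{n/\omega_x}\le r^{k-x}/\eta$.

(c) If $k\le K/2$, use (2). Otherwise put $j=k-1$ and $s=\lfloor j/2\rfloor$, and test $L_j(\pi)$ with $u^{j-2s}(u-\gamma/2)^{2s}$. This polynomial is at most $(1-\gamma/2)^{2s}u^j+(\gamma/2)^j$, and $m_j(\pi)\ge\gamma^j$. By minimality of $k$,
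$$\sqrt{\omega_j/n}<R_k(\pi)\le L_j(\pi)\le Ce^{-ck}m_j(\pi)\le Ce^{-ck}\sqrt{\omega_jf_0(j)}.$$
So $nf_0(k-1)\ge e^{cK}$. By (2), smaller $x$ lose at most a constant factor. Larger $x\le x_1+1$ lose at most $(CK)^{x_1-k+2}=e^{o(K)}$. ∎

### A.4 The posterior is sub-Gaussian around the truth

Let $w$ be the least integer with $k^{w/4}\ge kB\Lambda$, and put $\mathcal D=w(w+\log\Lambda)$. When $k\asymp K$ and the edge condition holds, $\mathcal D$ is bounded although the effective dimension $k$ is not.

**Lemma A.6.** For every $v\in\ell^2$,
$$\int_{\|z\|\le B}e^{\langle v,z\rangle-\|z\|^2/2}\,d\mathsf{DP}\le e^{C\mathcal D+\|v\|^2}\int_{\|z\|\le B}e^{-\|z\|^2/2}\,d\mathsf{DP}.$$

*Proof.* If $G\sim\mathsf{DP}$, then $\tilde G$ has density $e^{-\alpha\int_0^1\log g}\,\tilde G(1/g)^{-\alpha}$ with respect to $\mathsf{DP}$ [TVY01]. This density is bounded above and below, so we may take $\tilde G\sim\mathsf{DP}$.

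Let $k_1=\max(k-w,0)$. Call the indices $j\le k_1$ the *head*, and the indices $k_1<j\le k$ the *window*. For large $n$, a nonempty head implies $k>k_0$.

Put $\eta_j=\eta(C_1r)^{j-k}$. By (4), we can choose $C_1\ge8$ so that $100\eta_{k-1}\le R_k^0$ when the head is nonempty. Let $H=\eta_{k-1}$ in that case, and $H=0$ otherwise.

**Head step.** On $\{\|z\|\le B\}$, the head lies in the box $|a_j|\le B\|e_j\|$. On this box, the choice of $w$ gives
$$\sum_{j\le k_1}2^{k-j}|a_j|\le B\Lambda\eta\sum_{s\ge w}k^{-s/4}\le2\eta/k.$$
So this sum is at most $H$, and $S_j\le2^{j-k}R^0_{j+1}/100$ in the head.

Recall that $R_{j+1}^0=R_j^0p_j^0q_j^0$. By Lemma A.2 and induction on $j$, every point of the box is attained, and
$$\Big|\frac{R_j}{R_j^0}-1\Big|\le\frac{2^{j-k}}{50},\qquad\frac{|p_j-p_j^0|}{p_j^0q_j^0}\le\frac{2^{j-k}}{50}.$$

Lemma A.1 therefore applies with $\Theta\le Cw$, taking $I_j=(0,1)$ in the window. It suffices to prove the claim for each fixed $(p_j)_{j>k}$, with independent $p_j\sim\beta_j$ for $j\le k$.

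The density $\prod_{j\le k_1}\beta_j(p_j)/R_j$ of the head is constant on the box, up to a bounded factor. Let $V=\mathrm{span}(d_j:j\le k_1)$ and $z^{\rm h}=\sum_{j\le k_1}a_jd_j$. On the image of the box, $z^{\rm h}$ thus has density $\asymp\varrho$ for some number $\varrho$. This image contains the ball of radius $B$ in $V$.

**Window step.** Let $\kappa_j=\beta_j\{R_j^0|p-p_j^0|\le\eta_j\}$. Fix $T\ge1$ and a window index $j$. Suppose that the head is in its box, and that $|a_i|\le T\eta_i$ for $k_1<i<j$. We claim that
$$c\kappa_j\le\mathbb P\big(|a_j|\le T\eta_j\mid p_1,\dots,p_{j-1}\big)\le CT^C\kappa_j.\tag{7}$$
We have $S_{j-1}\le H+T\eta_j/12$, and there are two cases.

- If $12H\le T\eta_j$, Lemma A.2 places the event between $\{R_j^0|p_j-p_j^0|\le T\eta_j/2\}$ and $\{R_j^0|p_j-p_j^0|\le2T\eta_j\}$. Beta laws are doubling, so (7) follows.
- Otherwise $j<k$ and $T\eta_j+3S_{j-1}\le18H\le R^0_{j+1}/5$. The event is then an interval of length $2T\eta_j/R_j$, with $R_j\asymp R_j^0$. It lies inside $|p-p_j^0|\le p_j^0q_j^0/5$, where the Beta density varies by a bounded factor. Its probability is $\asymp T\kappa_j$.

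Write $Z=\varrho\,(2\pi)^{k_1/2}\prod_{\rm window}\kappa_j$.

**Denominator step.** Restrict to $\|z^{\rm h}\|\le B/2$, with $|a_j|\le\eta_j$ in the window. Then $S_k\le3\eta$. Lemmas A.2 and A.5(a), with (4), give $|a_j|\|d_j\|\le C2^{-|j-k|}$ for every $j>k_1$. So $\|z\|\le B$ and
$$\|z\|^2\le\|z^{\rm h}\|^2+C+C\sum_{j>k_1}2^{-|j-k|}\big|\langle z^{\rm h},d_j/\|d_j\|\rangle\big|.$$
For a standard Gaussian vector in $V$, with probability at least $1/2$ the last sum is at most $C$ and the norm is at most $B/2$. By (7), the integral on the right side of the lemma is at least $c^wZ$.

**Numerator step.** Let $z_\perp$ be the projection of $z$ onto $V^\perp$. Consider the part of $\{\|z\|\le B\}$ where $t-1\le\|z_\perp\|<t$, for an integer $1\le t\le B+1$.

In the window, $e_j\perp V$. Hence $|a_j|\le t\|e_j\|\le T\eta_j$ with $T=t\Lambda C^w$. By (7), given the head, these constraints have probability at most $(CT^C)^w\prod\kappa_j$.

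They imply $|a_j|\|d_j\|\le CT$ in the window. By Lemma A.2, they also imply $|a_j|\|d_j\|\le Ct\Lambda k^{-(j-k)/4}$ for $j>k$. Thus the projection of $z-z^{\rm h}$ onto $V$ lies in a fixed sum of segments $\mathcal K=\sum_j[-v_j,v_j]$. At most $2w$ of the $v_j$ have length up to $CT$, and the others have total length at most $C$.

Let $v_V$ be the projection of $v$ onto $V$. Completing the square,
$$\langle v,z\rangle-\tfrac12\|z\|^2\le\|v\|^2-\tfrac14(t-1)^2-\tfrac12\mathrm{dist}(z^{\rm h}-v_V,\mathcal K)^2.$$
We use the classical bound on the Wills functional of a sum of segments:
$$\int_Ve^{-\mathrm{dist}(y,\mathcal K)^2/2}dy\le(2\pi)^{k_1/2}\prod_j(1+\|v_j\|).$$
It follows by induction on the number of segments. Adding $[-v_j,v_j]$ inserts a plateau of length $2\|v_j\|$ on each parallel line. The heights of these plateaus form an integrand of the same kind in one dimension fewer.

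Summing over $t$, the integral on the left side of the lemma is at most
$$Ze^{\|v\|^2}\sum_{t\ge1}e^{-(t-1)^2/4}(Ct\Lambda C^w)^{Cw}\le Ze^{\|v\|^2+C\mathcal D}.\qquad∎$$

### A.5 Proof of Theorem 4.1

**Localization step.** Since $N\ge n$, the Bernstein and Markov inequalities give an event $\mathcal E$ of probability $1-O(n^{-2})$ on which
$$|\hat f(x)-f_0(x)|\le C\sqrt{\frac{f_0(x)\log n}n}+\frac{C\log n}n\quad(x\le4K),\qquad n\sum_{x>4K}x^2\hat f(x)\le1.$$
Summing $\hat f\log(\hat f/f_0)-\hat f+f_0$ and using (2) gives $n\,\mathrm{KL}(\hat f\|f_0)\le C\log^3n$ on $\mathcal E$.

Consider the priors $G$ whose first $\lceil6K\rceil$ untilted canonical moments are within $n^{-2}$ of those of $\pi$. By Lemma A.1 with all $I_j=(0,1)$, they have mass at least $e^{-C\log^2n}$. Their ordinary moments up to that order are within $n^{-2+o(1)}$ of those of $\pi$. Expanding $e^{-hu}$ gives $|\varepsilon_G(x)|\le1/n$ for $x\le4K$, and (2) gives $|\log(f_G/f_0)(x)|\le Cx$ beyond.

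The posterior in (1) is proportional to $e^{-n\mathrm{KL}(\hat f\|f_G)}d\mathsf{DP}$. On $\mathcal E$ it therefore gives mass at least $1-n^{-2}$ to $\{n\,\mathrm{KL}(\hat f\|f_G)\le\log^4n\}$.

On that set, $n\sum(\sqrt{f_G}-\sqrt{f_0})^2\le C\log^4n$. By Lemma A.5(c), the part of $z$ with $x\le x_1$ has norm at most $C\log^2n$. By Lemma A.5(b), the rest has norm at most $(1+\|z\|)/2$. Hence $\|z\|\le B$. We may thus work on $\mathcal E$ and condition the posterior on $\{\|z\|\le B\}$, at a cost of $O(n^{-2})$ in regret.

**Linearization step.** On $\{\|z\|\le B\}$, Lemma A.5(c) gives $|\varepsilon_G(x)|\le e^{-cK}$ for $x\le x_1+1$. In particular $G$ satisfies (2), and $f_0(x)/f_G(x)\le2C^{x-k}$ for $x\ge k$. By Lemma A.5(b) and the choice of $x_1$,
$$\big(|z(x)|+\sqrt{x+1}\,|z(x+1)|\big)\max\Big(1,\frac{f_0(x)}{f_G(x)}\Big)\le B^{-5}2^{x_1-x}\qquad(x>x_1).\tag{8}$$

Put $\xi=\sqrt n(\hat f-f_0)/\sqrt{f_0}$, so that $\mathbb E\xi(x)^2\le n/N$. Let $\xi'$ be its restriction to $x\le x_1$. On $\mathcal E$ we have $\|\xi'\|\le C\log n$. Up to a constant, the log-likelihood in (1) is
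$$n\sum f_0\big[\log(1+\varepsilon_G)-\varepsilon_G\big]+\sum\xi\sqrt{nf_0}\,\log(1+\varepsilon_G).$$

For $x\le x_1$, use Taylor's formula and (5). For $x>x_1$, use (8) and $\varepsilon/(1+\varepsilon)\le\log(1+\varepsilon)\le\varepsilon$. Uniformly in $G$, the log-likelihood becomes
$$\langle\xi',z\rangle-\tfrac12\|z\|^2+O(1+Y),\qquad Y=B^{-5}\sum_{x>x_1}2^{x_1-x}|\xi(x)|.$$
Here $\mathbb P(Y>1)\le B^{-5}$.

Let $\bar z$ be the mean of $z$ under the conditioned posterior, and suppose $Y\le1$. Apply Lemma A.6 at $v+\xi'$ and at $-\xi'$, with Jensen's inequality in the forms $e^{\mathbb EA}\le\mathbb Ee^A$ and $1/\mathbb Ee^A\le\mathbb Ee^{-A}$. This gives
$$\langle v,\bar z\rangle\le C\mathcal D+\|v+\xi'\|^2+\|\xi'\|^2.$$
Taking $v=\bar z/4$ yields $\|\bar z\|^2\le C(\mathcal D+\|\xi'\|^2)$. When $Y>1$, we use $\|\bar z\|\le B$.

**Regret step.** We have the exact identity
$$\sqrt{nf_0(x)}\,\big(\theta_G(x)-\theta_0(x)\big)=\frac{G(g)}{\pi(g)}\cdot\frac{\sqrt{(x+1)\theta_0(x)}\,z(x+1)-\theta_0(x)z(x)}{1+\varepsilon_G(x)} .$$
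For $x\le x_1$, the right side equals the linear expression in its numerator up to $e^{-cK}$, and $\hat f(x)\le2f_0(x)$ on $\mathcal E$. For $x>x_1$, use (8) and $\mathbb E\hat f=f_0$.

The regret is $\mathbb E\sum_x\hat f(x)(\Gamma(x,\hat f)-\theta_0(x))^2$. Since $\mathbb E\|\xi'\|^2\le(x_1+1)n/N$, we obtain
$$\mathsf{Regret}_N\le C\Big(\frac{x_1^2}N+\frac{x_1\mathcal D}n\Big),\qquad x_1\le C(k+\log K)\le CK.$$

Under the edge condition, $\Lambda\le C$ and $w\le C\log K/\log k$. Since $k\le2K$,
$$x_1\mathcal D\le C(k+\log K)\frac{\log^2K}{\log^2k}\le CK.$$
In general, $\log\Lambda\le C\sqrt k$. Then $\mathcal D\le C(k+\log^2K)/\log k\le CK/\log K$. ∎

## Appendix B: Technical proofs for the lower bound

### B.1 Moving individual frequencies

Let $\sigma$ be the arcsine law on $[0,1]$. For $\epsilon\in[0,1/2]$, put
$$\pi_0=\tfrac12(1-u)\sigma+\epsilon\delta_1+(\tfrac34-\epsilon)\delta_0.$$
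The quantities $f_0,\theta_0,\omega_x,r$ now refer to $\pi_0$. Every prior used below dominates $\frac18(1-u)\sigma$. All of them therefore lie in $\mathcal P_\gamma^{\rm edge}$ for a small absolute $\gamma$.

**Lemma B.1.** Suppose $d_0+\dots+d_m=0$. There is a signed measure of total mass zero whose Poisson mixture equals $d_x$ for every $x\le m$. It is supported on $[\frac14,\frac12]$, with density bounded by $C^m\max_xx!|d_x|$.

*Proof.* Use the density $e^{hu}q(u)$, where $q$ has degree at most $m$ and $\int u^xq=x!d_x/h^x$ for $x\le m$. The Legendre polynomials of the interval up to this degree have coefficients at most $C^m$, which bounds $q$.

The total mass is $\sum_{x>m}\frac{h^x}{x!}\int u^xq$, which is at most $C^m\|q\|_\infty/(m+1)!$ in absolute value. Cancel it by adding a multiple of the Legendre polynomial of degree $m+1$. By Rodrigues' formula, the integral of that polynomial against $e^{hu}$ is at least $c^m/(m+1)!$. ∎

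*Proof of Theorem 4.2(a).* This checks that the lower bound of [PW21] holds on our class. Take $\epsilon=0$ and $m=\lceil4K_N\rceil$. For each even $x\in[K_N/4,K_N/2]$, choose a sign and move mass $\pm c\sqrt{f_0(x+1)/N}$ from $x$ to $x+1$. Lemma B.1 realizes every choice by a density perturbation of size $N^{-1/4+o(1)}$.

Flipping the sign at $x$ changes the marginal by $Cc^2/N+N^{-3}$ in squared Hellinger distance. It changes the oracle value at $x$, which depends on no other sign, by $\asymp\sqrt{x/(Nf_0(x))}$.

The regret of coordinate $i$ is the $L^2(f_\pi)$ risk of estimating $\theta_\pi$ from the other $N-1$ observations. Assouad's lemma bounds it below, on average over the signs, by $c\sum_xx/N\asymp K_N^2/N$. ∎

### B.2 Proof of Theorem 4.2(b)

Suppose that $\Gamma=\Gamma_{\Pi,n}$ has regret at most $\epsilon_0K/n$ on the whole class. We derive a contradiction by choosing a small constant $c_0$, then a smaller $\epsilon_0$, and then $n$ large. Other constants do not depend on $c_0$ or $\epsilon_0$. All $o(1)$ terms are uniform in $\Pi$ and in $N\ge n$.

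**Step 1: two priors.** We have $\omega_k\asymp k!h^{-k}(\epsilon+k^{-3/2})$. As $\epsilon$ varies, the ranges of $16^k\omega_k$ for consecutive large $k$ overlap. So we can choose $k$ and $\epsilon$ with
$$n=c_0^2\,16^k\omega_k .$$
Then $k\sim K$ and $k!=n^{1+o(1)}$.

Let $T_k(u)=\cos(k\arccos(2u-1))$. Apply Lemma A.4 to $P=2^{1-2k}T_k$, so that $\tau=k/(2r^2)$, and let $g=e^{(\tau-h)u}$. The signed measure $\Delta=-(1-u)T_{k+1}\sigma$ annihilates polynomials of degree below $k$, and $\Delta(T_k)=1/8$. Therefore $|\Delta(1/g)|\le C^k/k!$, and
$$|\zeta P(\zeta)\hat\Delta(\zeta)|=\Big|\zeta\int\frac{P\,d\Delta}{\zeta-u}\Big|\le C4^{-k}\qquad(|\zeta|\ge4).\tag{9}$$

Choose a constant $c_1>0$ with $c_1/g\le1/4$, and set
$$\pi_1=\pi_0+c_1\big(\Delta/g-\Delta(1/g)\delta_0\big),\qquad\Psi(G)=G(gT_k).$$
Then $|\Psi|\le C$ on all priors, while $\Psi(\pi_1)-\Psi(\pi_0)=c_1/8+o(1)$.

With $F=e^{\tau u}T_k$, define two sequences that each sum to zero:
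$$\psi=f_0\cdot(\phi_F-\Psi(\pi_0)),\qquad t=n(f_{\pi_1}-f_0).$$
Note that $\Psi(G)-\Psi(\pi_0)=\sum\psi\,\varepsilon_G$. Lemma A.4(b), and Lemma A.4(c) with (9), give respectively
$$\sum\psi^2/f_0\le Cn/c_0^2,\qquad\sum t^2/f_0\le Cc_0^2n.\tag{10}$$

For $\rho\ge4$, Cauchy's formula, Lemma A.4(a) and (9) also give
$$|F_x|\le4^k\rho^{k-x}e^{C(\rho+k/\rho)},\qquad|t(x)|\le4^k(h\rho/k)^{x-k}e^{C(\rho+k/\rho)}+C^k\mathbf 1_{x=0}.$$
Here we used $k!/x!\le k^{k-x}$. In the first bound take $\rho$ a large constant, and then $\rho=k$. In the second take $\rho$ a small multiple of $k$, and then $\rho=4$. For $\chi\in\{\psi,t\}$ we obtain
$$|\chi(x)|\le\min\big\{5^kC^{|x-k|},\ C^k(C/k)^{x-k}\big\}.$$

Fix a small constant $\delta>0$, and put $x_\pm=\lfloor(1\pm\delta)k\rfloor$. Then, for any constant $C'$,
$$|\chi(x)|\le C^k\ \ (x<x_-),\qquad|\chi(x)|\le6^k\ \ (x_-\le x\le x_+),\qquad\sum_{x>x_+}C'^{\,x}\sqrt{|\chi(x)|}=o(1).\tag{11}$$

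**Step 2: small regret forces concentration.** Let
$$\mathcal B=\{G:|\theta_G(x)-\theta_0(x)|\le n^{-\delta/6}\text{ for all }x<x_-\}.$$
For $x\le x_-$ we have $nf_0(x)\ge n^{\delta-o(1)}$. So (11) gives $|\theta_{\pi_1}(x)-\theta_0(x)|\le n^{-\delta/2}$ for $x<x_-$, and $\pi_0,\pi_1\in\mathcal B$. We claim that for data from either $\pi_i$, with probability $1-o(1)$, the posterior in (1) gives $\mathcal B$ mass at least $1-n^{-2}$.

Fix $x<x_-$ and a sign. Apply Lemma B.1 with $m=4k$ to move mass $\pm n^{-\delta/4}f_0(x+1)$ from $x$ to $x+1$. This turns $\pi_i$ into a prior $\pi'$ in the class. Couple their samples so that tokens change only between $x$ and $x+1$, in the chosen direction, or within $\{x'>m\}$.

Outside an event of probability $O(K^{-2})$, the following three statements hold.

- The number of tokens moved between $x$ and $x+1$, multiplied by $n/N$, is some $s\ge n^{\delta/2}$.
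- The two empirical distributions satisfy $n\sum_{x'>m}x'(\hat f+\hat f')(x')\le1$.
- We have $|\Gamma(x,\hat f')-\theta_0(x)|\le h\kappa$, where $\kappa=n^{-\delta/5}$. This uses the regret bound at $\pi'$, Markov's inequality, and $\hat f'(x)\ge f_0(x)/2$.

Write $Y=\theta_G(x)/h$ and $y_0=\theta_0(x)/h$. For $x'\ge x$ we have $\theta_G(x')/h\in[Y,1]$. So the posterior for $\hat f'$ is the posterior for $\hat f$ reweighted by $Y^{\pm s+e(G)}$, where $|e(G)|\le1$.

For the plus sign, the third statement gives $\mathbb E[(Y-y_0-\kappa)Y^{s+e}]\le0$ under the posterior for $\hat f$. Hence
$$\kappa\,(y_0+2\kappa)^{s+1}\,\mathbb P(Y>y_0+2\kappa)\le(y_0+\kappa)^{s-1}.$$
For the minus sign we similarly get
$$\kappa\,(y_0-2\kappa)^{1-s}\,\mathbb P(Y<y_0-2\kappa)\le(y_0-\kappa)^{-s-1}.$$
Both probabilities are at most $e^{-n^c}$. A union bound over $x$ and the sign proves the claim.

**Step 3: linearization on $\mathcal B$.** Let $G\in\mathcal B$. Multiplying consecutive ratios and using $\sum f_G=1$ gives $|\varepsilon_G(x)|\le n^{-\delta/7}$ for $x\le x_-$.

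For $x_-<x\le x_+$, integrate the expansion
$$u^x=4^{-x}\sum_{|j|\le x}\binom{2x}{x-j}T_{|j|}(u)$$
against $e^{-hu}d(G-\pi_0)$. The terms with $|j|\le x_-$ contribute at most $C^kn^{-\delta/7}$. For small $\delta$, the other coefficients sum to at most $(7/2)^{-k}$. Since $\pi_0(u^xe^{-hu})\ge ck^{-3/2}$, we get $|\varepsilon_G(x)|\le3^{-k}$. For larger $x$, (2) gives $C^{-x}\le f_G/f_0\le C^x$.

For $\chi\in\{\psi,t\}$, define $\bar\chi(x)=\sum_{x'>x}\chi(x')$ and the affine functional
$$\ell_\chi(\theta)=\sum_{x<x_+}\bar\chi(x)\Big(\frac{\theta(x)}{\theta_0(x)}-1\Big).$$
Summation by parts gives $\sum\chi\log(1+\varepsilon_G)=\sum\bar\chi\log(\theta_G/\theta_0)$. By (11), all quadratic errors are $O(k^2(6/9)^k)+o(1)$. Uniformly on $\mathcal B$, therefore,
$$\sum\chi\,\varepsilon_G=\sum\chi\log(1+\varepsilon_G)+o(1)=\ell_\chi(\theta_G)+o(1).\tag{12}$$

For $s\ge1$ we have $f_0(x+s)/f_0(x)\le h^s/((x+s)(s-1)!)$. Minkowski's inequality then gives
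$$\sum_x\frac{\bar\chi(x)^2}{f_0(x)}\le C\sum_{x\ge1}\frac{\chi(x)^2}{xf_0(x)}\le\frac Ck\sum_x\frac{\chi(x)^2}{f_0(x)}+n^{2/3},\tag{13}$$
where the terms with $x<k/2$ are bounded by (2) and (11).

**Step 4: the contradiction.** Couple the samples from $\pi_0$ and $\pi_1$ maximally, token by token, and let $\hat t=n(\hat f_1-\hat f_0)$. Then $\hat t(x)$ has mean $t(x)$ and variance at most $|t(x)|$. Put
$$Z(G)=\sum_x\hat t(x)\log(1+\varepsilon_G(x)).$$
By (11), (12) and $\sqrt6<3$, we have $\sup_{\mathcal B}|Z(G)-\ell_t(\theta_G)|\to0$ in probability.

Let $\Pi_i$ be the posterior for $\hat f_i$ conditioned on $\mathcal B$, and let $\bar\theta_i$ be the mean of $\theta_G$ under $\Pi_i$. With probability at least $1/2$, for both $i$,
$$\sum_{x<x_+}f_0(x)\big(\bar\theta_i(x)-\theta_{\pi_i}(x)\big)^2\le C\epsilon_0k/n.$$
Indeed, where $nf_0(x)\ge2^k$ we have $\hat f_i(x)\ge f_0(x)/2$ with high probability, so the regret bound and Step 2 apply. The other terms sum to $O(k2^k9^{-k}/n)$ by Step 3.

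By (10), (13) and Cauchy–Schwarz,
$$|\ell_t(\bar\theta_i)-\ell_t(\theta_{\pi_i})|\le C\sqrt{\epsilon_0},\qquad|\ell_\psi(\bar\theta_i)-\ell_\psi(\theta_{\pi_i})|\le C\sqrt{\epsilon_0}/c_0 .$$

Fix an outcome on which all these estimates hold. By (1), $d\Pi_1/d\Pi_0\propto e^Z$. Using (12) and (10),
$$\mathrm{KL}(\Pi_1\|\Pi_0)+\mathrm{KL}(\Pi_0\|\Pi_1)=\mathbb E_{\Pi_1}Z-\mathbb E_{\Pi_0}Z\le\frac1n\sum\frac{t^2}{f_0}+C\sqrt{\epsilon_0}+o(1)\le C(c_0^2+\sqrt{\epsilon_0}).$$
Since $|\Psi|\le C$, Pinsker's inequality gives
$$\mathbb E_{\Pi_1}\Psi-\mathbb E_{\Pi_0}\Psi\le C(c_0+\epsilon_0^{1/4}).$$
On the other hand, (12) with $\chi=\psi$ gives
$$\mathbb E_{\Pi_1}\Psi-\mathbb E_{\Pi_0}\Psi\ge c_1/8-C\sqrt{\epsilon_0}/c_0-o(1).$$
For small $c_0$, and then small $\epsilon_0$, these two bounds are incompatible. ∎
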